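# Locally Private Online Distribution Learning without Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a learner can compete, in total variation, with the best of $K$ conditional distributions when the users' $\epsilon$-locally private mechanisms are fixed in advance. For *public* contexts we show that $K^{1+o(1)}/\epsilon^2$ users suffice for the approximation factor $7$. The class and the label set are arbitrary. The true densities must be square-integrable, and their norm and the inverse accuracy may be as large as $K^{o(1)}$. For such targets, non-interactive hypothesis selection therefore has almost linear sample complexity at a *fixed* approximation factor. The bound of Kamath et al. (2025), which covers arbitrary targets, is $\tilde O(K^{3/2})$ with factor $13$.

For *private* contexts we determine the minimax risk, up to logarithms, for every factor $C\ge3$. Every constant factor then needs order $K^2$ users, and realizable learning to accuracy $\alpha$ takes $\tilde\Theta(\min\{K/\alpha^4,K^{5/3}/\alpha^2\}/\epsilon^2)$ users.

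## 1 Introduction

In online conditional distribution learning, a learner holds a class $\mathcal F=\{f_1,\dots,f_K\}$ of maps from contexts to label distributions. At each time $t\le T$ it predicts the distribution $p_t$ of the label attached to a context $x_t$. Sima et al. (2024) introduced the version in which labels reach the learner only through $\epsilon$-locally differentially private (LDP) mechanisms. They showed that the cumulative KL-risk is $\tilde\Theta(\sqrt{KT}/\epsilon)$ when some $f_j$ generates the data. They deduced an averaged TV-risk of $\tilde O((K/\epsilon^2T)^{1/4})$ and asked whether the exponent can be $1/2$.

Their mechanisms are *non-interactive*: a user never needs to know what earlier users reported. The cost of this restriction is poorly understood when no $f_j$ is exactly right. With a single context, the problem becomes locally private hypothesis selection (Gopi et al., 2020). A constant approximation factor then takes $\Theta(K)$ samples with interaction (Pour et al., 2024). Without interaction, Kamath et al. (2025) reduced the classical $\tilde O(K^2)$ to $\tilde O(K^{3/2})$ and asked whether a nearly linear bound is possible.

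This paper shows that non-interactivity costs almost nothing for square-integrable targets, as long as the context is known. It costs a full factor of $K$ once the context must be protected too.

### 1.1 Results and Techniques

Let $\mathrm{Risk}$ be the learner's averaged TV error and $\mathrm{OPT}$ that of the best $f_j$. Throughout, $\epsilon\in(0,1]$ and $n=\epsilon^2T$.

**Theorem 1 (Public Contexts).** *Let $K\ge16$, $B\ge1$, $\alpha\in(0,1)$ and*
$$L=\sqrt{\log K\cdot\log\log K\cdot\log(B\log K/\alpha)}.$$
*For every class of size $K$ and every family $(u_x)$ of fully supported reference distributions, there is a non-interactive scheme with public contexts such that*
$$\mathrm{Risk}\le 7\cdot\mathrm{OPT}+\alpha$$
*whenever $n\ge K e^{O(L)}/\alpha^2$ and $\sum_y p_t(y)^2/u_{x_t}(y)\le B^2$ for all $t$.*

If $B/\alpha=K^{o(1)}$, this asks for $K^{1+o(1)}/\epsilon^2$ users. The same holds for hypothesis selection (Corollary 1). The exponent $1$ is optimal, since the $\Omega(K\log K)$ lower bound of Ullman (2018) and Gopi et al. (2020) uses densities bounded by $2$. We have not been able to remove the condition on $p_t$, so the question of Kamath et al. is not settled here for arbitrary targets.

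For private contexts, let $r_C$ be the minimax value of $\mathrm{Risk}-C\cdot\mathrm{OPT}$. The case $C=\infty$ is the realizable one. No condition on $p_t$ is imposed.

**Theorem 2 (Private Contexts).** *For $K\ge2$ and $3\le C\le\infty$, up to factors polylogarithmic in $KT$,*
$$r_C=\tilde\Theta\left(\min\Big\{1,\Big(\frac Kn\Big)^{1/4},\Big(\frac{K^{5/3}}n\Big)^{1/2}\Big\}+\min\Big\{\frac1C,\Big(\frac{K^2}{Cn}\Big)^{1/2}\Big\}\right).$$
*The lower bound has no logarithmic loss, and holds with binary labels and i.i.d. contexts.*

With private contexts, comparing all pairs is thus optimal at every constant factor, and the fourth-root rate of Sima et al. is optimal for $K\le n\le K^{7/3}$. The square-root rate they asked for does hold with public contexts (Proposition 1) or with interaction (Remark 1).

To prove Theorem 1, we use duality to reduce to one weighted graph of hard pairs of hypotheses. We reweight this graph, at a cost of $K^{o(1)}$, so that its random walk is hypercontractive. The walk then has only $K^{o(1)}$ non-negligible eigenvalues. Next we compare hypothesis $i$ with a *random neighbor* of its rival $j$. Together with a test that depends on $i$ alone, this retains a third of the distance between $i$ and $j$ on average. The resulting test is smooth in $j$, so the whole family is close to a space of dimension $K^{1+o(1)}$.

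The lower bound in Theorem 2 hides the informative direction in a flow along a path. The upper bound combines a proper scoring rule with direct comparisons of hypotheses of nearby rank.

### 1.2 Related Work

The closest work is Kamath et al. (2025), who select $\tilde O(K^{3/2})$ Scheffé queries using a triangle argument. Lemma 4 is an averaged relative of that argument. Gopi et al. (2020) give a nearly linear non-interactive protocol whose error scales as $\sqrt{\mathrm{OPT}\log K}$.

We use the factorization view of non-interactive LDP due to Edmonds et al. (2020, 2022), and a Gaussian form of the mechanism of Duchi et al. (2018). Counting large eigenvalues through small-set expansion and the trace of a walk is an idea of Arora et al. (2015). Our lower bound extends the orthogonality argument of Ullman (2018) to pairs of coordinates. Interaction is known to help for particular concept classes (Kasiviswanathan et al., 2011; Daniely and Feldman, 2019), and Chen and Rakhlin (2025) develop a general theory of interactive LDP learning.

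**Summary of contributions.** We give (i) an almost linear non-interactive scheme with a fixed approximation factor for square-integrable targets; (ii) a quadratic lower bound at every constant factor for private contexts; and (iii) a scheme matching the lower bound over the whole parameter range.

## 2 Problem Setup and Preliminaries

The label set $\mathcal Y$ is finite, and its size enters neither main theorem. We write $\mathsf{TV}(p,q)=\frac12\|p-q\|_1$ and $\langle g,p\rangle=\sum_yg(y)p(y)$. Logarithms are natural and $\operatorname{sgn}(0)=0$.

**Definition 1.** A randomized map $\mathcal R$ is $\epsilon$-LDP if $\Pr(\mathcal R(z)\in S)\le e^\epsilon\Pr(\mathcal R(z')\in S)$ for all inputs $z,z'$ and events $S$.

### 2.1 Problem Formulation

Nature fixes $(x_t,p_t)_{t\le T}$ in advance. At time $t$ the learner announces a predictor $\hat f_t$. User $t$ then draws $Y_t\sim p_t$ and sends $\tilde Y_t=\mathcal R_t(x_t,Y_t)$. The scheme is *non-interactive* if the maps $\mathcal R_t$ are fixed beforehand and use independent coins. There are two privacy models.

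- **Public contexts.** Each $\mathcal R_t(x,\cdot)$ is $\epsilon$-LDP and the learner sees $x_t$. This is the model of Sima et al.
- **Private contexts.** Each $\mathcal R_t$ is $\epsilon$-LDP in the pair $(x,y)$ and the learner sees only the messages.

Define
$$\mathrm{Risk}=\frac1T\,\mathbb E\sum_{t}\mathsf{TV}(p_t,\hat f_t(x_t)),\qquad \mathrm{OPT}=\min_j\frac1T\sum_t\mathsf{TV}(p_t,f_j(x_t)).$$
We set $r_C=\sup_{\mathcal F}\inf\sup\,(\mathrm{Risk}-C\cdot\mathrm{OPT})$. Here $|\mathcal F|=K$, the infimum is over non-interactive schemes with private contexts, and the last supremum is over Nature's sequences. For $C=\infty$, only sequences with $\mathrm{OPT}=0$ are allowed and the payoff is $\mathrm{Risk}$.

### 2.2 From pairwise tests to a learning scheme

**Definition 2.** A *test system of width $\Gamma$* consists of a Euclidean feature map with $\|c(x,y)\|\le1$ and vectors $r_{ji}=-r_{ij}$ of norm at most $\Gamma$. Its tests are $g_{ji}(x,y)=\langle r_{ji},c(x,y)\rangle$. The vectors $r_{ji}$ may depend on $x$ only when contexts are public. The system is *$(C,\alpha)$-valid* at $(x,p)$ if, for all $i,j$,
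$$\langle g_{ji}(x,\cdot),p\rangle\ge\mathsf{TV}(f_j(x),f_i(x))-(C-1)\,\mathsf{TV}(p,f_j(x))-\alpha.\tag{1}$$

**Lemma 1.** *There is an $\epsilon$-LDP map $c\mapsto\tilde Y$ on the unit ball with $\mathbb E\tilde Y=c$. For every $r$, the variable $|\langle r,\tilde Y\rangle|$ is distributed as $\sigma\|r\||N|$, where $N$ is standard normal and $\sigma\le3/\epsilon$.*

*Proof.* Let $\theta=\tanh(\epsilon/2)$ and $\sigma=1/(\theta\,\mathbb E|N|)$. Draw $\xi$ with density $1+\theta\|c\|\operatorname{sgn}\langle c,\xi\rangle$ relative to the standard Gaussian, and output $\sigma\xi$. Density ratios are at most $\frac{1+\theta}{1-\theta}=e^\epsilon$, and the mean is $c$ by rotation invariance. The perturbation is odd, so it does not change the law of $|\langle r,\xi\rangle|$. ∎

**Algorithm 1** (exponential weights on pairwise tests; cf. Freund and Schapire, 1999). Let $w_1$ be uniform on $[K]$ and $\eta=\sqrt{\log K/T}/(\sigma\Gamma)$. For $t=1,\dots,T$:

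1. Announce $\hat f_t=\sum_iw_t(i)f_i$.
2. Receive the privatization $\tilde Y_t$ of $c(x_t,Y_t)$ given by Lemma 1.
3. Set $G_t(j)=\sum_iw_t(i)\langle r_{ji},\tilde Y_t\rangle$ and $w_{t+1}(j)\propto w_t(j)e^{\eta G_t(j)}$.

**Lemma 2.** *For every $j$, Algorithm 1 satisfies*
$$\frac1T\,\mathbb E\sum_{t,i}w_t(i)\langle g_{ji}(x_t,\cdot),p_t\rangle\le O\big(\Gamma\sqrt{\log K/n}\big).\tag{2}$$
*If the system is $(C,\alpha)$-valid at every $(x_t,p_t)$, then $\mathrm{Risk}\le C\cdot\mathrm{OPT}+\alpha+O(\Gamma\sqrt{\log K/n})$.*

The proof is in Appendix A.

## 3 An $\Omega(K^2)$ Lower Bound for Private Contexts

**Theorem 3.** *Let $\mathcal X=[0,1]^K$ and $f_i(x)=\mathrm{Bern}(x_i)$, with $K\ge2$. For every non-interactive scheme with private contexts:*

*(a) some sequence has $\mathrm{OPT}=0$ and $\mathrm{Risk}=\Omega(\min\{1,(K/n)^{1/4},(K^{5/3}/n)^{1/2}\})$;*

*(b) for each $C\ge1$, some sequence has $\mathrm{Risk}-C\cdot\mathrm{OPT}=\Omega(\min\{1/C,K/\sqrt{Cn}\})$.*

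*Sketch of Proof.* Nature chooses a pair $i,j$ and makes $x_i,x_j$ neighboring points of a grid with $s$ steps. The difference between the worlds in which $f_i$ and $f_j$ are correct is a flow along the grid.

A mechanism must spread its sensitivity over $K$ single coordinates and order $K^2$ pairs. Single coordinates see only the divergence of the flow, which is smaller than the flow by a factor $s$. The information per message is therefore proportional to $1/(Ks^2)+s/K^2$, and the two terms balance at $s=K^{1/3}$.

A misspecification of relative size $1/s$ closes the flow into a cycle and removes the first term. Appendix B contains the full proof.

## 4 Public Contexts via Hypercontractivity

Fix a context, and write $q_i=f_i(x)$ and $u=u_x$. Let $\|z\|_u^2=\sum_yz(y)^2/u(y)$, and let $\mathcal P_B$ be the compact convex set of distributions with $\|p\|_u\le B$. For a feature map $c$ on $\mathcal Y$, put $c(z)=\sum_yz(y)c(y)$.

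### 4.1 Two lemmas on random walks

A symmetric distribution $\mu'$ on $[K]^2$ with marginal $\pi$ defines a reversible walk $P(i,j)=\mu'(i,j)/\pi_i$ on the support of $\pi$. Norms and inner products of functions on this support are taken with respect to $\pi$.

**Lemma 3 (Reweighting).** *Let $\mu$ be a symmetric distribution on $[K]^2$ with marginal $\mu_1$, and let $0<\rho\le1/2$. There are $a_i\ge0$ and $Z\ge1$ such that $\mu'(i,j)=\mu(i,j)a_ia_j/Z$ is a distribution with the following properties.*

*(i) For all $i$, we have $a_i^2\le(2K)^{1+\rho}\pi_i$ and $\mu_1(i)a_i^2\le2(2K)^\rho\pi_i$.*

*(ii) For $\lambda\in(0,1)$, the walk $P$ has at most $e\,4^{1/\rho}\lambda^{-2k}$ eigenvalues of modulus at least $\lambda$, where $k=\lceil\rho^{-1}\log\log K\rceil$.*

*Proof.* Put $\kappa=2/(1+\rho)$ and $\omega_i=\frac12(\mu_1(i)+1/K)$. Let $a\ge0$ maximize
$$\sum_{i,j}\mu(i,j)a_ia_j\quad\text{subject to}\quad\sum_i\omega_ia_i^\kappa=1,$$
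and let $Z$ be the maximum. The choice $a\equiv1$ shows that $Z\ge1$. Where $a_i>0$, the first-order condition reads $\sum_j\mu(i,j)a_j=Z\omega_ia_i^{\kappa-1}$. Hence $\pi_i=\omega_ia_i^\kappa$ for all $i$.

We have $a_i^\kappa\le1/\omega_i\le2K$ and $2-\kappa=\kappa\rho$. Thus $a_i^2\le(2K)^\rho\pi_i/\omega_i$. Since $\omega_i\ge1/(2K)$ and $\omega_i\ge\mu_1(i)/2$, part (i) follows.

For $h\ge0$, comparing $a$ with the competitor $(a_ih_i)_i$ gives
$$\langle h,Ph\rangle\le\|h\|_\kappa^2 .$$
If $h,h'\ge0$ have unit $\kappa$-norm, then $2\langle h',Ph\rangle\le\langle h+h',P(h+h')\rangle\le4$. By scaling, $\langle h',Ph\rangle\le2\|h\|_\kappa\|h'\|_\kappa$ for all $h,h'\ge0$. Take $h'=Ph$ and use $\kappa\le2$, followed by Hölder's inequality:
$$\|Ph\|_2\le2\|h\|_\kappa\le2\|h\|_1^\rho\|h\|_2^{1-\rho}.$$

Iterate this from $h_i=\mathbf 1_{\{i\}}/\pi_i$. The $1$-norm stays equal to $1$, so
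$$\|P^kh_i\|_2^2\le4^{1/\rho}\pi_i^{-\vartheta},\qquad \vartheta=(1-\rho)^k\le1/\log K.$$
The functions $\sqrt{\pi_i}\,h_i$ form an orthonormal basis. Therefore
$$\operatorname{tr}P^{2k}\le4^{1/\rho}\sum_i\pi_i^{1-\vartheta}\le4^{1/\rho}K^\vartheta\le e\,4^{1/\rho},$$
which proves (ii). ∎

For each label $y$, regard $v_y(i)=q_i(y)$ as a function on the states of the walk. Define
$$H_{i,y}(l)=\tfrac13\operatorname{sgn}\big(v_y(i)-Pv_y(i)\big)+\tfrac23\operatorname{sgn}\big(v_y(i)-v_y(l)\big),\qquad \gamma_{ij}(y)=(PH_{i,y})(j).$$

**Lemma 4 (Smooth tests).** *We have $|\gamma_{ij}|\le1$. If $(I,J)\sim\mu'$, then*
$$\mathbb E\langle\gamma_{IJ},q_I-q_J\rangle\ge\tfrac13\,\mathbb E\|q_I-q_J\|_1.$$

*Proof.* The first claim holds because $|H_{i,y}|\le1$. Fix $y$, write $v=v_y$, and let $J'$ be one more step of the walk from $J$. Conditioning on $I$ gives
$$\mathbb E\big[\operatorname{sgn}(v(I)-Pv(I))\,(v(I)-v(J))\big]=\|v-Pv\|_1.$$

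The triples $(I,J,J')$ and $(J',J,I)$ have the same law. So the increments $v(I)-v(J)$ and $v(J)-v(J')$ have equal correlation with the sign of their sum. Consequently,
$$\begin{aligned}\mathbb E\big[\operatorname{sgn}(v(I)-v(J'))\,(v(I)-v(J))\big]&=\tfrac12\,\mathbb E|v(I)-v(J')|\\&\ge\tfrac12\,\mathbb E|v(I)-Pv(J)|\\&\ge\tfrac12\,\mathbb E|v(I)-v(J)|-\tfrac12\|v-Pv\|_1,\end{aligned}$$
where the first inequality is Jensen's, conditionally on $(I,J)$.

Add the two displays with weights $1/3$ and $2/3$. The terms $\|v-Pv\|_1$ cancel, and summing over $y$ finishes the proof. ∎

### 4.2 Our scheme

The core of the scheme is one feature map that separates the neighborhoods of all pairs at once.

**Theorem 4.** *Suppose $L\le\frac12\log K$. There are a feature map with $\|c(y)\|\le1$ and a number $\Gamma_0=\sqrt K\,e^{O(L)}$ such that, for all $i,j$ and $p,p'\in\mathcal P_B$,*
$$\mathsf{TV}(q_i,q_j)\le3\,\mathsf{TV}(p,q_i)+3\,\mathsf{TV}(p',q_j)+\alpha+\Gamma_0\|c(p-p')\|.\tag{3}$$

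*Proof.* Set
$$\rho=L/\log K,\qquad \ell=\lceil\log_2K\rceil+1,\qquad \lambda=\alpha/(6\ell B).$$
Let $R$ be the bound in Lemma 3(ii), and put $m=18(2K)^{1+2\rho}R$. Since $\rho^{-1}\log\log K\cdot\log(1/\lambda)=O(L)$, we have $m=Ke^{O(L)}$ and $1/\alpha=e^{O(L)}$.

**Step 1: duality.** Let $\mathcal T$ be the compact set of tuples $(i,j,p,p')$, with $p,p'\in\mathcal P_B$, for which
$$\mathsf{TV}(q_i,q_j)-3\,\mathsf{TV}(p,q_i)-3\,\mathsf{TV}(p',q_j)\ge\alpha.$$
It suffices to find $c$ with $\|c(p-p')\|^2\ge\alpha^2/m$ on $\mathcal T$. Indeed $\mathsf{TV}\le1$, so (3) then holds with $\Gamma_0=\sqrt m/\alpha$. We may assume that $\mathcal T$ is nonempty.

The quantity $\|c(p-p')\|^2$ is linear in the Gram matrix of $c$. These matrices form the compact convex set of positive semidefinite matrices with diagonal at most $1$. By the minimax theorem, it is enough to fix a distribution on $\mathcal T$ and find $c$ with $\mathbb E\|c(p-p')\|^2\ge\alpha^2/m$. We may take this distribution to be invariant under swapping $(i,p)$ with $(j,p')$.

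Let $\mu$ be the resulting symmetric law of $(i,j)$. Put $z_{ij}=\mathbb E[p-p'\mid i,j]$ and $d_{ij}=q_i-q_j$. By convexity, on the support of $\mu$,
$$\|z_{ij}\|_u\le2B,\qquad \|d_{ij}\|_1-3\|z_{ij}-d_{ij}\|_1\ge2\alpha.\tag{4}$$
By Jensen's inequality, it remains to find $c$ with $\mathbb E_\mu\|c(z_{IJ})\|^2\ge\alpha^2/m$.

**Step 2: a bounded test.** Apply Lemma 3 to $\mu$, and Lemma 4 to the resulting $\mu'$. Since $|\gamma|\le1$, (4) gives
$$\mathbb E_{\mu'}\langle\gamma_{IJ},z_{IJ}\rangle\ge\mathbb E_{\mu'}\big[\tfrac13\|d_{IJ}\|_1-\|z_{IJ}-d_{IJ}\|_1\big]\ge2\alpha/3.\tag{5}$$

**Step 3: discarding small eigenvalues.** Write $P=P_0+P_1$, where $P_0$ is the spectral part with eigenvalues of modulus at least $\lambda$. Then $\|P_1\|\le\lambda$, and $P_1$ annihilates constants. Split $\gamma=\gamma^0+\gamma^1$ accordingly.

Fix $y$. List the states in increasing order of $v_y$ and pad the list to length $2^{\ell-1}$. The function $l\mapsto\operatorname{sgn}(v_y(i)-v_y(l))$ is the indicator of an initial segment minus that of a disjoint final segment. It is thus a signed sum of at most $2\ell$ indicators of distinct dyadic blocks. As in the Rademacher–Menshov inequality,
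$$\gamma^1_{ij}(y)^2\le\tfrac49\cdot2\ell\sum_D(P_1\mathbf 1_D)(j)^2,$$
where $D$ runs over all dyadic blocks. The right side does not depend on $i$. Since $\sum_D\pi(D)=\ell$, we obtain $\mathbb E_{\mu'}\gamma^1_{IJ}(y)^2\le\ell^2\lambda^2$.

Average this over $y\sim u$ and apply Cauchy–Schwarz with (4):
$$|\mathbb E_{\mu'}\langle\gamma^1_{IJ},z_{IJ}\rangle|\le2B\ell\lambda=\alpha/3.$$
Together with (5), this yields $\mathbb E_{\mu'}\langle\gamma^0_{IJ},z_{IJ}\rangle\ge\alpha/3$.

**Step 4: the feature map.** Let $(\psi_b,\lambda_b)$ be the at most $R$ orthonormal eigenpairs retained in $P_0$. Put
$$\psi(j)=(\psi_b(j))_b,\qquad c_i(y)=\big(\lambda_b\langle\psi_b,H_{i,y}\rangle\big)_b,\qquad c(y)=\big(\sqrt{\pi_i}\,c_i(y)\big)_i.$$
Bessel's inequality gives $\|c_i(y)\|\le1$, and hence $\|c(y)\|\le1$. Also $\sum_j\pi_j\|\psi(j)\|^2\le R$.

Because $\gamma^0_{ij}(y)=\langle\psi(j),c_i(y)\rangle$, every $z$ satisfies
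$$|\langle\gamma^0_{ij},z\rangle|\le\pi_i^{-1/2}\|\psi(j)\|\,\|c(z)\|.$$
Now use $\mu'(i,j)\le\mu(i,j)a_ia_j$, then Cauchy–Schwarz under $\mu$, and finally Lemma 3(i). With the sum taken over the support of $\pi$,
$$\begin{aligned}\frac{\alpha^2}9&\le\Big(\sum_{i,j}\mu(i,j)\frac{a_i^2}{\pi_i}\,a_j^2\|\psi(j)\|^2\Big)\,\mathbb E_\mu\|c(z_{IJ})\|^2\\&\le2(2K)^{1+2\rho}R\;\mathbb E_\mu\|c(z_{IJ})\|^2.\end{aligned}$$
This is the bound required in Step 1. ∎

**Lemma 5.** *For each context there is a test system of width $\sqrt K\,e^{O(L)}$ that is $(7,\alpha)$-valid at every $p\in\mathcal P_B$.*

*Proof.* If $L>\frac12\log K$, use the all-pairs system of Lemma 7 below with $s=0$. Its width is $2K\le2\sqrt K\,e^{L}$.

Otherwise take $c$ from Theorem 4 and fix $i<j$. Write the last term of (3) as a maximum over $\|r\|\le\Gamma_0$. The resulting expression is linear in $r$ and convex in $(p,p')$. The minimax theorem therefore gives one $r$ for which
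$$b_1=\min_{p\in\mathcal P_B}\big[\langle r,c(p)\rangle+3\,\mathsf{TV}(p,q_i)\big],\qquad b_2=\min_{p\in\mathcal P_B}\big[-\langle r,c(p)\rangle+3\,\mathsf{TV}(p,q_j)\big]$$
satisfy $b_1+b_2\ge\mathsf{TV}(q_i,q_j)-\alpha$.

Set $g_{ij}=-g_{ji}=2\langle r,c\rangle-b_1+b_2$. For $p\in\mathcal P_B$,
$$\langle g_{ij},p\rangle\ge b_1+b_2-6\,\mathsf{TV}(p,q_i),\qquad\langle g_{ji},p\rangle\ge b_1+b_2-6\,\mathsf{TV}(p,q_j),$$
which is (1). Finally $|b_1-b_2|\le2\Gamma_0+3$, so the feature map $(c,1)/\sqrt2$ realizes these tests with width $O(\Gamma_0)$. ∎

*Proof of Theorem 1.* Run Algorithm 1 with the systems of Lemma 5 at accuracy $\alpha/2$. Apply Lemma 2, noting that $\log K=e^{O(L)}$. ∎

## 5 Private Contexts via Ranks

When contexts are private, the vectors $r_{ji}$ must be the same for every $x$. We obtain such tests from proper scoring rules (Savage, 1971).

**The scores.** Fix $x$ and write $q_i=f_i(x)$. Put
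$$\tau_y=\frac1{2T}\Big(\frac1K\sum_lq_l(y)+\frac1{|\mathcal Y|}\Big),\qquad\Lambda=\log(1+2KT),$$
so that $\sum_y\tau_y=1/T$. Define $\phi_y$ by $\phi_y(0)=\phi_y'(0)=0$ and $\phi_y''(z)=1/(|z|+\tau_y)$. For $|z|\le\max_lq_l(y)$ we have $|\phi_y'(z)|\le\Lambda$ and $0\le\phi_y(z)\le\Lambda|z|$.

For a center $q\in\{0,q_1,\dots,q_K\}$, let
$$S_i^q(y)=\phi_y'(q_i(y)-q(y))+\sum_{y'}\Big[\phi_{y'}(q_i(y')-q(y'))-q_i(y')\,\phi_{y'}'(q_i(y')-q(y'))\Big].$$
Then $|S_i^q|\le4\Lambda$, and $S_i^q$ varies by at most $2\Lambda$ as $y$ varies.

**Lemma 6.** *With $\delta_y=|q_i(y)-q_j(y)|$,*
$$\langle S_j^q-S_i^q,q_j\rangle\ge\sum_y\frac{\delta_y^2}{2\big(\max\{|q_i(y)-q(y)|,\,|q_j(y)-q(y)|\}+\tau_y\big)}.$$

*Proof.* The left side is the sum over $y$ of the first-order Taylor remainder of $\phi_y$, expanded at $q_i(y)-q(y)$ and evaluated at $q_j(y)-q(y)$. Bound $\phi_y''$ from below between these two points. ∎

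**The tests.** Fix $s\ge0$ and let $S_i=\frac1K\sum_lS_i^{q_l}$. For each $y$, rank the hypotheses by increasing $q_l(y)$, breaking ties by index. If the ranks of $j$ and $i$ differ by at most $K/s$, let $h_{ji}(y)$ be the sign of the rank of $j$ minus the rank of $i$. Otherwise let $h_{ji}(y)=0$. We read $K/0$ as $\infty$. Define
$$g_{ji}=s(S_j-S_i)+\bar h_{ji},\qquad \bar h_{ji}=h_{ji}-\tfrac12\langle h_{ji},q_i+q_j\rangle.$$

**Lemma 7.** *These tests form a system for private contexts that is $(3+4s\Lambda,1/T)$-valid at every $(x,p)$. Its width satisfies $\Gamma^2=64s^2\Lambda^2K+4W^2$, where $W^2=\min\{K^2,2K^2/s\}$.*

*Proof.* Lower bound $\langle g_{ji},q_j\rangle$ label by label, using Lemma 6. All contributions are nonnegative.

- If the two ranks at $y$ differ by at most $K/s$, the term $\bar h_{ji}$ contributes $\delta_y/2$.
- Otherwise at least $K/s$ centers satisfy $\min\{q_i(y),q_j(y)\}\le q_l(y)\le\max\{q_i(y),q_j(y)\}$. The scores then contribute at least $\delta_y^2/(2\delta_y+2\tau_y)\ge(\delta_y-\tau_y)/2$.

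Hence $\langle g_{ji},q_j\rangle\ge\mathsf{TV}(q_i,q_j)-1/T$. As $g_{ji}$ varies by at most $2+4s\Lambda$, replacing $q_j$ by $p$ gives (1).

At each label, every $i$ has at most $W^2/K$ partners $j$ with $h_{ji}(y)\ne0$. So the array $h(y)$ has Euclidean norm at most $W$. By Jensen's inequality and symmetry, the centering terms obey
$$\sum_{i,j}\Big\langle h_{ji},\frac{q_i+q_j}2\Big\rangle^2\le\sum_i\Big\langle\sum_jh_{ji}^2,\,q_i\Big\rangle\le W^2.$$
Thus $\|\bar h(y)\|\le2W$. We may therefore take
$$c=\frac1{\sqrt2}\Big(\frac{(S_i)_i}{4\Lambda\sqrt K},\ \frac{\bar h}{2W}\Big),\qquad r_{ji}=\sqrt2\Big(4s\Lambda\sqrt K(e_j-e_i),\ W(e_{ji}-e_{ij})\Big),$$
where the $e$'s are standard basis vectors. The $r_{ji}$ do not depend on $x$. ∎

*Proof of Theorem 2.* Theorem 3 gives the lower bound. For the upper bound, put
$$A_1=1/C,\quad A_2=(K/n)^{1/4},\quad D_1=K/\sqrt{Cn},\quad D_2=\sqrt{K^{5/3}/n}.$$
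Lemmas 2 and 7, with $s=\min\{K^{1/3},(C-3)/(4\Lambda)\}$, give $r_C=\tilde O(D_1+D_2)$.

Next use the tests $S_j^0-S_i^0$, a smoothed form of the log-likelihoods of Sima et al. Their width is $O(\Lambda\sqrt K)$. Lemma 6 and Cauchy–Schwarz give
$$\langle S_j^0-S_i^0,p\rangle\ge\tfrac23\mathsf{TV}(q_i,q_j)^2-4\Lambda\,\mathsf{TV}(p,q_j).$$
By (2) and Jensen's inequality, $\mathrm{Risk}\le\mathrm{OPT}+\sqrt{6\Lambda\,\mathrm{OPT}}+\tilde O(A_2)$. The square root is at most $(C-1)\mathrm{OPT}+\frac{3\Lambda}{2(C-1)}$. Hence $r_C=\tilde O(A_1+A_2)$.

Since $r_C\le1$, it remains to check that
$$\min\{\max(A_1,A_2),\max(D_1,D_2)\}\le\max\{\min(A_1,D_1),\min(A_2,D_2)\}.$$
This is clear if both maxima on the left are attained at the same index. Note that $D_1\ge D_2$ exactly when $A_1\ge K^{-1/3}$, and $A_2\le D_2$ exactly when $A_2\ge K^{-1/3}$. Two cases remain.

- If $A_1>A_2$ and $D_2>D_1$, then $A_2<K^{-1/3}$. The left side is at most $D_2=\min(A_2,D_2)$.
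- If $A_2>A_1$ and $D_1>D_2$, then $A_2>K^{-1/3}$. The left side is at most $A_2=\min(A_2,D_2)$. ∎

**Remark 1.** The extra powers of $K$ are due to non-interactivity alone. Take $s=0$, and let a user who knows $w_t$ privatize only the vector $(\sum_iw_t(i)g_{ji})_j$, whose norm is at most $2\sqrt K$. The proof of Lemma 2 then gives $\mathrm{Risk}\le3\,\mathrm{OPT}+O(\sqrt{K\log K/n})$ with private contexts.

## 6 Hypothesis Selection and Realizable TV-risk

**Corollary 1.** *Let $q_1,\dots,q_K$ be arbitrary distributions, and let $p\in\mathcal P_B$ for a known $u$ and $B$. A non-interactive $\epsilon$-LDP protocol with*
$$\frac{Ke^{O(L)}\log(2/\beta)}{\alpha^2\epsilon^2}$$
*samples from $p$ outputs $\hat\imath$ such that, with probability at least $1-\beta$,*
$$\mathsf{TV}(p,q_{\hat\imath})\le7\min_j\mathsf{TV}(p,q_j)+\alpha.$$

*Proof.* Use Lemma 5 at accuracy $\alpha/2$ and average the messages. They are sub-Gaussian by Lemma 1. With probability $1-\beta$, we obtain antisymmetric estimates $\hat g_{ij}$ that are all within $\alpha/2$ of $\langle g_{ij},p\rangle$.

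Output a minimizer $\hat\imath$ of $E_i=\max_j(\mathsf{TV}(q_i,q_j)-\hat g_{ij})$, as in the minimum-distance rule of Mahalanabis and Štefankovič (2008). For the best index $j^*$, (1) gives $E_{j^*}\le6\,\mathsf{TV}(p,q_{j^*})+\alpha$. Antisymmetry gives
$$2\,\mathsf{TV}(q_{\hat\imath},q_{j^*})\le E_{\hat\imath}+E_{j^*}\le2E_{j^*}.$$
The triangle inequality completes the proof. ∎

Suppose the contexts are private but drawn i.i.d. from a *known* law on a finite set, and that there are $M$ labels. Treat $(x,y)$ as the label, and let $u$ be that law times the uniform distribution. Every conditional distribution then qualifies with $B=\sqrt M$. For binary labels and a small constant accuracy, factor $7$ thus costs $K^{1+o(1)}/\epsilon^2$ users when the context law is known. By the proof of Theorem 3, it costs $\Omega(K^2/\epsilon^2)$ when the law is unknown.

We also record a short answer to the question of Sima et al. in their own model.

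**Proposition 1.** *With public contexts and $\mathrm{OPT}=0$, a non-interactive scheme achieves $\mathrm{Risk}=O(\frac1\epsilon\sqrt{K\log K/T})$ for every class of size $K$.*

*Proof.* By Kiefer and Wolfowitz (1960), every finite $V\subset\mathbb R^K$ carries a distribution $\zeta$ with $\langle v,b\rangle^2\le K\,\mathbb E_{v'\sim\zeta}\langle v',b\rangle^2$ for all $v\in V$ and $b\in\mathbb R^K$. Apply this to the vectors $(\langle\varphi,q_i\rangle)_i$, for $\varphi\in\{\pm1\}^{\mathcal Y}$, and put $c(y)=(\sqrt{\zeta(\varphi)}\,\varphi(y))_\varphi$. Then $\|q_j-q_i\|_1\le\sqrt K\|c(q_j-q_i)\|$.

Let $b_{ji}$ be $c(q_j-q_i)$ scaled to unit length, or $0$ if it vanishes. The tests
$$g_{ji}=\sqrt K\,\big\langle b_{ji},\,c-\tfrac12c(q_i+q_j)\big\rangle$$
have width $O(\sqrt K)$ and satisfy $\langle g_{ji},q_j\rangle\ge\mathsf{TV}(q_i,q_j)$. Now apply (2). ∎

**Remark 2.** Square-integrability is used only in Step 3 of Theorem 4. The truncated test $\gamma^0$ can be large on a few labels, and an unrestricted target can place mass there. It remains open whether some fixed factor admits $K^{1+o(1)}$ samples for all targets, and whether $e^{O(L)}$ can be made polylogarithmic in $K$.

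## Appendix A: Proof of Lemma 2

If $T<\log K$, then (2) follows from $|g_{ji}|\le\Gamma$. Otherwise $\eta\sigma\Gamma\le1$.

Antisymmetry gives $\sum_lw_t(l)G_t(l)=0$. Using $e^z\le1+z+\frac12z^2e^{|z|}$,
$$\eta\sum_tG_t(j)\le\log K+\sum_t\log\sum_lw_t(l)e^{\eta G_t(l)}\le\log K+\frac{\eta^2}2\sum_{t,l}w_t(l)G_t(l)^2e^{\eta|G_t(l)|}.$$
Given the past, Lemma 1 bounds the expectation of $G_t(l)^2e^{\eta|G_t(l)|}$ by $\sigma^2\Gamma^2\,\mathbb E[N^2e^{|N|}]$. The conditional mean of $G_t(j)$ is $\sum_iw_t(i)\langle g_{ji}(x_t,\cdot),p_t\rangle$. Taking expectations and dividing by $\eta T$ proves (2).

For the second claim, let $j$ attain $\mathrm{OPT}$. Combine (1) and (2) with
$$\mathsf{TV}(p_t,\hat f_t(x_t))\le\mathsf{TV}(p_t,f_j(x_t))+\sum_iw_t(i)\,\mathsf{TV}(f_j(x_t),f_i(x_t)).\qquad∎$$

## Appendix B: Proof of Theorem 3

Fix an integer $s\ge1$ and a step $0<\delta\le1/s$. Let $\nu$ be a symmetric distribution on $\{0,\dots,s\}^2$, and let $m$ map this set to $[0,1]$.

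For $i\ne j$, *world $(i,j)$* generates i.i.d. records as follows. Draw $(\xi_i,\xi_j)\sim\nu$, and draw all other coordinates independently and uniformly from $\{0,\dots,s\}$. Set $x=\delta\xi$ and $p=\mathrm{Bern}(m(\xi_i,\xi_j))$. Worlds $(i,j)$ and $(j,i)$ have the same context law. Put
$$z(a,b)=\nu(a,b)\big(m(a,b)-m(b,a)\big),\qquad z_1(a)=\sum_bz(a,b).$$

**Lemma 8.** *For every non-interactive scheme with private contexts there are $i\ne j$ such that the KL divergence between the transcripts of worlds $(i,j)$ and $(j,i)$ is*
$$O\Big(n\Big[\frac sK\sum_az_1(a)^2+\frac{s^2}{K^2}\sum_{a,b}z(a,b)^2\Big]\Big).$$

*Proof.* Fix a user. Let $Q$ be the law of the message at one grid input, and let $k(o\mid x,y)\in[e^{-\epsilon},e^\epsilon]$ be the message density relative to $Q$. For a fixed message $o$, put
$$F(\xi)=k(o\mid\delta\xi,1)-k(o\mid\delta\xi,0),$$
so that $|F|\le3\epsilon$. Under the uniform product measure, the orthogonal (Hoeffding) decomposition gives
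$$\mathbb E[F\mid\xi_i=a,\xi_j=b]=F_0+F_i(a)+F_j(b)+F_{ij}(a,b),$$
$$\sum_i\|F_i\|_2^2+\sum_{i<j}\|F_{ij}\|_2^2\le9\epsilon^2.$$

Since $z$ is antisymmetric, the densities of $o$ in the two worlds differ by
$$\Delta_{ij}(o)=\sum_az_1(a)\big(F_i(a)-F_j(a)\big)+\sum_{a,b}z(a,b)F_{ij}(a,b).$$
By Cauchy–Schwarz,
$$\Delta_{ij}^2\le3(s+1)\Big(\sum z_1^2\Big)\big(\|F_i\|_2^2+\|F_j\|_2^2\big)+3(s+1)^2\Big(\sum z^2\Big)\|F_{ij}\|_2^2.$$
The KL divergence for this user is at most the $\chi^2$ divergence, which is at most $e^\epsilon\,\mathbb E_Q\Delta_{ij}^2$. The messages are independent, so these divergences add over users. Averaging over pairs proves the lemma. ∎

Suppose that the divergence is at most $1/2$, and that $|m(a,b)-m(b,a)|\ge\delta$ on the support of $\nu$. By Pinsker's inequality, the two transcripts are within total variation $1/2$. At each time the new context is independent of the past and has the same law in both worlds. The learner's expected errors in the two worlds therefore sum to at least $\delta/2$. Hence
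$$\mathbb E\,\mathrm{Risk}\ge\delta/4\quad\text{in one of the two worlds,}\tag{6}$$
where the expectation is over Nature's sequence. Below, $c_0\in(0,1]$ is a sufficiently small absolute constant.

**Part (a).** Let $m(a,b)=\delta a$, so that $\mathrm{OPT}=0$. For $1\le a\le s$, let
$$\nu(a,a-1)=\nu(a-1,a)=\nu_a\propto\min\{a,s+1-a\},$$
and let $\nu$ vanish elsewhere. The normalizing constant is at least $s^2/2$.

With $\nu_0=\nu_{s+1}=0$, we have $|z_1(a)|=\delta|\nu_a-\nu_{a+1}|\le2\delta/s^2$. Also $z$ has $2s$ nonzero entries, each of size at most $2\delta/s$. The divergence is thus
$$O\Big(n\delta^2\Big[\frac1{Ks^2}+\frac s{K^2}\Big]\Big).$$
Choose
$$s=\max\big\{1,\lfloor\min\{K^{1/3},(n/K)^{1/4}\}\rfloor\big\},\qquad\delta=c_0\min\{1,s\sqrt{K/n}\}.$$
Then $s\delta\le1$ and $s^3\le K$, so the divergence is at most $1/2$. By (6), some fixed sequence satisfies (a).

**Part (b).** Let $s=\lceil8C\rceil$ and $w=1/(2s+2/s)$. Define $\nu$ and $m$ as follows.

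- Each ordered pair with $|a-b|=1$ has mass $w$, and $m(a,b)=\delta a$ there.
- Each of $(0,s)$ and $(s,0)$ has mass $w/s$, and $m(a,b)=\delta b$ there.

Then $z(a,a-1)=w\delta$ for $1\le a\le s$, and $z(0,s)=w\delta$. So $z$ is a constant flow around a cycle, and $z_1\equiv0$. The divergence is $O(n\delta^2s/K^2)$, which is at most $1/2$ for
$$\delta=c_0\min\{1/s,\ K/\sqrt{sn}\}.$$

In world $(i,j)$, the hypothesis $f_i$ is wrong only on the two added pairs. Hence $\mathbb E\,\mathrm{OPT}\le2(w/s)\cdot s\delta\le\delta/s$, and likewise in world $(j,i)$. By (6), one of the worlds has
$$\mathbb E[\mathrm{Risk}-C\cdot\mathrm{OPT}]\ge\delta/4-\delta/8=\delta/8.$$
Some fixed sequence therefore satisfies (b). ∎
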